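\documentclass[12pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont,float,algorithm,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ind}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cyc}{\mathrm{cyc}}

\begin{document}
\title{\Large Matching algorithms and low-degree bounds for community detection in heterogeneous weighted networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted stochastic block model allows a different weight distribution for every pair of communities, but with many communities its computational limits are understood only for special block structures. We give matching algorithmic and low-degree bounds, up to logarithmic factors, for an arbitrary array of weight distributions with bounded likelihood ratios. For each budget $D$ we define a signal-to-noise ratio as the largest of four explicit terms. One is the Kesten--Stigum ratio, and none of the four can be omitted. If the signal-to-noise ratio is small, every statistic of coordinate degree $D$ is asymptotically uncorrelated with every function of the labels of two given nodes. If it is large, the parameters are known, and all communities have expected size at least $D\,\mathrm{polylog}(n)$, then an algorithm based on block sums finds a nontrivial union of communities, with vanishing relative error, in time $\exp(D\,\mathrm{polylog}(n))$. The results cover weak Gaussian signals with any block structure in the means and variances, after a negligible clipping. For such Gaussian models with a transitive symmetry, the lower bound extends to the exact Kesten--Stigum constant.
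\end{abstract}

\section{Introduction}

In a weighted network, two groups of nodes can differ in the typical size of their edge weights, in the variability of those weights, or in how both depend on the group at the other end of the edge. The weighted stochastic block model (SBM) of \citet{aicher} and the labeled SBM of \citet{hlm} accommodate all of these possibilities by giving each pair of communities its own distribution. For Gaussian weights, \citet{cl} fit this model by applying the pseudo-likelihood method of \citet{amini} to block sums. Their theory, like the optimal rates of \citet{xjl}, concerns the homogeneous model, which has one distribution within communities and another between them. It also assumes an informative initial labeling. They leave open the heterogeneous case and the extension to other weight distributions. This leads to a basic question: in which heterogeneous networks can an informative labeling be computed at all, and at what cost?

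For a fixed number $K$ of communities with fixed proportions, the expected answer is the Kesten--Stigum (KS) threshold, a condition on a single eigenvalue \citep{decelle,hlm}. For binary networks, efficient algorithms succeed above it \citep{as}, and low-degree polynomials fail below it \citep{hs,sohnwein}. Failure of polynomials of degree $D$ is commonly taken as evidence that time of order $\exp(D)$ is needed, up to logarithmic factors in the exponent \citep{hopkins,dkwb}.

When $K$ grows or some communities are small, recovery has mostly been studied one block structure at a time. Results are available for a single hidden submatrix or dense subgraph \citep{schrammwein,sohnwein,fusohn}, for a ring \citep{mwz}, and for the homogeneous SBM \citep{chenxu,luogao}. \citet{cmsw} proved low-degree hardness below the KS threshold for $K\ll\sqrt n$, and showed that the threshold can be crossed for $K\gg\sqrt n$. \citet{cgv1,cgv2} then located the threshold of the homogeneous binary model in the latter range, up to logarithmic factors. Their algorithms below the KS threshold exploit very large likelihood ratios. \citet{kunisky} allows general weights but studies testing rather than recovery. To our knowledge, no criterion for recovery has been available that applies to an arbitrary $K\times K$ array of distributions.

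In this paper we give such a criterion, assuming bounded likelihood ratios. From the weight distributions we build one kernel, and we write $\Lambda$ for its operator norm, $\Theta$ for its largest row norm and $\Delta$ for its largest entry. A fourth quantity $\Psi$ measures what small rooted subgraphs reveal about their root. For a network on $n$ nodes and a budget $D$, let
\begin{equation}\label{eq:snr}
\SNR_D=\max\bigl\{\,n\Lambda,\ \sqrt{nD}\,\Theta,\ D\Delta,\ \Psi\,\bigr\}.
\end{equation}
If $\SNR_D\ll1/\log n$, we prove that no statistic of degree $D$ is asymptotically correlated with any function of the labels of two given nodes. This holds for any $K$ and any community proportions. If $\SNR_D$ exceeds a power of $\log n$, we find a nontrivial union of communities in time $\exp(D\,\mathrm{polylog}(n))$. The algorithm uses the model parameters, and needs the smallest community to exceed $D$ by a polylogarithmic factor. The first term in \eqref{eq:snr} is the KS ratio. The second and fourth play no role in the homogeneous model, yet each can exceed all the others by a power of $n$.

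Several ingredients have precedents. Guessing a set of seed nodes goes back at least to \citet{aks}, and \citet{dkwb} use exhaustive search over small sets to trade time for signal. \citet{bhaskara} count trees whose leaves are guessed sets of nodes, and \citet{cgv1} take medians of subgraph counts. The row term is the counterpart of the distance-based clustering that \citet{egv} showed to be optimal for Gaussian mixtures with many components. We choose among candidate sets by asking that they be reproduced on separate data, in the spirit of \citet{mb}. For the lower bound we follow \citet{sohnwein} in working in a probability space that includes the labels. The new steps are an expansion that resamples one label at a time, and an inequality that bounds every bridgeless term of this expansion by $\Lambda$, $\Theta$ and $\Delta$ alone. Reading a graph sum as a product of operators, and paying for the leaves of its tree of bridges, are ideas of \citet{ms}.

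Section \ref{sec:model} describes the model and the algorithm, and Section \ref{sec:results} states the main results. Section \ref{sec:examples} evaluates the threshold for specific networks. Limitations are discussed in Section \ref{sec:discussion}, and the proofs are in Section \ref{sec:proofs}.

\section{A Block-Sum Algorithm for the Weighted Stochastic Block Model}\label{sec:model}

The labels $c_1,\dots,c_n$ are independent with distribution $\pi=(\pi_1,\dots,\pi_K)$, where all $\pi_k>0$. Given the labels, the weights $W_{ij}=W_{ji}$, $i<j$, are independent, and $W_{ij}$ has distribution $P_{c_ic_j}$. The $P_{kl}=P_{lk}$ are probability measures on an arbitrary measurable space. All parameters may depend on $n$. We write
\[
L=\lceil\log n\rceil,\qquad m=n\min_k\pi_k,\qquad Q=\sum_{k,l}\pi_k\pi_lP_{kl},\qquad \xi_{kl}=\frac{dP_{kl}}{dQ}-1 .
\]
Throughout the paper we assume that, for some $A\ge1$,
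\begin{equation}\label{eq:A}
A^{-1}\le 1+\xi_{kl}\le A\qquad\text{for all }k,l .
\end{equation}
Atoms are allowed, so the network may be sparse. For example, \eqref{eq:A} holds with a constant $A$ for a binary SBM whose edge probabilities are at most $1/2$ and of a common order. Gaussian weights are treated in Section \ref{sec:gauss}. Norms and inner products of functions of weights are taken in $L^2$ of the appropriate power of $Q$. The letter $C$ denotes absolute constants, and $\asymp$ means equality up to such constants.

An ordinary block sum adds the weights between one node and one group of nodes. We need a version that involves several groups. A \emph{pattern} $H$ is a simple graph without isolated vertices, in which each vertex is either \emph{free} or a \emph{pin}. Every pin has degree one and carries a label in $\{1,\dots,K\}$, and every component contains a pin. Let $e(H)$, $u(H)$ and $p(H)$ be the numbers of edges, free vertices and pins. For weights $w=(w_{xy})_{xy\in H}$, define
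\begin{equation}\label{eq:G}
G_H(w)=\E\prod_{xy\in H}\xi_{z_xz_y}(w_{xy}),
\end{equation}
where $z_x$ is the label of $x$ if $x$ is a pin, and the labels of free vertices are independent draws from $\pi$. The function $G_H$ has $Q$-mean zero in each argument, and it factorizes over the components of $H$. For the empty pattern, $G_H=1$.

Let $H$ be connected, and choose one pin $o$ as its \emph{root}. Assign disjoint sets of nodes $I_x$ to the other vertices. The sets assigned to pins are called \emph{seeds}. The \emph{block sum} of a node $i$ outside these sets is
\begin{equation}\label{eq:sum}
Y_i=\frac{1}{\prod_{x\ne o}|I_x|}\sum_{(j_x)}G_H\bigl((W_{j_xj_y})_{xy\in H}\bigr),
\end{equation}
where $j_o=i$ and $j_x$ ranges over $I_x$ for $x\neq o$. If $H$ is a single edge, this is a normalized block sum of transformed weights.

Algorithm \ref{alg} tries all small patterns and all seeds. Most choices are wrong, and some of the wrong ones fit the noise. The search is therefore run twice, on separate parts of the network, and a set is accepted only if both runs find it.

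\begin{algorithm}[H]
\caption{Finding a union of communities}\label{alg}
\textbf{Input:} The matrix $W$, the parameters $\pi$ and $(\xi_{kl})$, and an integer $D\geq1$.
\begin{enumerate}
\item Put $N=\lfloor n/L^4\rfloor$, $s=DL^8$ and $R=10L+1$. Fix disjoint node sets $V_1,V_2$, each made up of a \emph{pool} of $\lfloor n/L\rfloor$ nodes and $RL$ further \emph{groups} of $N$ nodes. Let $V_0$ contain the remaining nodes.
\item For $t=1,2$, build a list $\mathcal L_t$ as follows. Go through all connected rooted patterns with at most $L$ edges, and all ways of choosing $R$ seeds of size $s$ for each non-root pin, all disjoint and in the pool of $V_t$.
\begin{enumerate}
\item For each $i\in V_0$, compute \eqref{eq:sum} $R$ times, each time with new seeds and with new groups of $V_t$ for the free vertices. Let $\widehat Y_i$ be the median.
\item Add to $\mathcal L_t$ all sets $\{i\in V_0:\widehat Y_i\ge y\}$ and $\{i\in V_0:\widehat Y_i\le y\}$, $y\in\mathbb R$.
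\end{enumerate}
\end{enumerate}
\textbf{Return:} Any $S\in\mathcal L_1$ with $m/2\le|S|\le n/2$ such that $|S\triangle S'|\le|S|/L$ for some $S'\in\mathcal L_2$.
\end{algorithm}

\section{Consistency and hardness results}\label{sec:results}

Give the set of pairs of labels the measure $\pi\otimes\pi$, and define on it the symmetric kernel
\[
\kappa\bigl((k,k'),(l,l')\bigr)=\langle\xi_{kl},\xi_{k'l'}\rangle .
\]
Let $\Lambda$ be the norm of the integral operator with kernel $\kappa$ on $L^2(\pi\otimes\pi)$. The other quantities in \eqref{eq:snr} are
\begin{gather*}
\Theta=\max_k\Bigl(\sum_{l,l'}\pi_l\pi_{l'}\langle\xi_{kl},\xi_{kl'}\rangle^2\Bigr)^{1/2},\qquad
\Delta=\max_{k,l}\|\xi_{kl}\|^2,\\
\Psi=\max_H\bigl(n^{u(H)}\|G_H\|^2\bigr)^{1/e(H)},
\end{gather*}
where the last maximum is over patterns with exactly one pin and at most $L$ edges. All four are homogeneous in the signal: replacing each $P_{kl}$ by $(1-t)Q+tP_{kl}$ multiplies $\SNR_D$ by $t^2$.

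\subsection{Arbitrary communities}

Running times count arithmetic operations and evaluations of the functions $\xi_{kl}$.

\begin{theorem}[Upper bound]\label{thm:upper}
Assume \eqref{eq:A}, and suppose that $\SNR_D\ge AL^{12}$ and $m\ge DL^{13}$. Algorithm \ref{alg} runs in time $\exp(CDL^{11})$. With probability at least $1-C/n$, it returns a nonempty set $S$ with $|S|\le n/2$ such that
\[
|S\triangle S^*|\le C|S|/\log n
\]
for some union of communities $S^*$.
\end{theorem}

A statistic $f(W)$ has \emph{coordinate degree} at most $D$ if it is a sum of square-integrable functions, each depending on at most $D$ of the weights \citep{hopkins,kunisky}. This class contains the polynomials of degree $D$ in any bounded transformations of the weights. Define
\[
\Adv_D=\sup_f\ \max_{k,l}\ \frac{\bigl|\E[f\mid c_1=k,c_2=l]-\E f\bigr|}{\sqrt{\Var f}},
\]
where the supremum is over nonconstant statistics of coordinate degree at most $D$, which may depend on the parameters. By the Cauchy--Schwarz inequality, $\Adv_D$ bounds the correlation of any such statistic with any function of $(c_1,c_2)$, including $\ind\{c_1=c_2\}$ and $\ind\{c_1=k\}$.

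\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C_0$ such that the following holds for every model satisfying \eqref{eq:A} and every $1\le D\le n$. If $C_0AL\cdot\SNR_D\le1$, then
\[
\Adv_D^2\le C_0AL\cdot\SNR_D .
\]
\end{theorem}

Theorem \ref{thm:upper} achieves something that Theorem \ref{thm:lower} rules out. Indeed, run the algorithm after a random reordering of the nodes, and let $f=n\ind\{1,2\in S\}/|S|$, with $f=0$ if no set is returned. By exchangeability, $\E f^2\le1$, $\E f\le1/2$ and $\sum_k\pi_k\E[f\mid c_1=c_2=k]\ge1-o(1)$. For this $f$, the maximum in the definition of $\Adv_D$ is at least $1/2-o(1)$.

The two theorems also identify the critical budget. Let $A$ be constant and $m\ge L^{13}$. If $n\Lambda$ or $\Psi$ exceeds $AL^{12}$, quasi-polynomial time is enough. If both are $o(1/L)$, put
\begin{equation}\label{eq:Dstar}
D^*=\min\Bigl\{\frac1\Delta,\ \frac1{n\Theta^2}\Bigr\},
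\end{equation}
and suppose that $L^3\le D^*\le m/L^{39}$. Then statistics of degree $D^*/L^3$ fail, while the algorithm succeeds in time $\exp(D^*\,\mathrm{polylog}(n))$.

\subsection{Balanced communities}

We call a model \emph{balanced} if $\pi$ is uniform and the permutations $\tau$ of the labels with $P_{\tau(k)\tau(l)}=P_{kl}$ for all $k,l$ act transitively. Homogeneous models, regular hierarchies and rings of communities are examples.

In a balanced model, $G_H=0$ for every pattern with exactly one pin. To see this, note that $\bar\xi_k=\sum_l\pi_l\xi_{kl}$ does not depend on $k$ and averages to zero, so it vanishes. Now condition in \eqref{eq:G} on the label $l$ of the neighbor of the pin. By symmetry the remaining edges contribute a factor that does not depend on $l$, and averaging over $l$ produces the factor $\bar\xi_k=0$.

Thus $\Psi=0$, and three norms of $\kappa$ determine the threshold. The lower bound also becomes sharper.

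\begin{theorem}[Balanced case]\label{thm:balanced}
Consider a balanced model satisfying \eqref{eq:A} with $An\Lambda\le1-\delta$, where $0<\delta\le1/2$. Put $\varepsilon=A^2\max\{\Delta,n\Theta^2\}$. There is an absolute constant $C_1$ such that, whenever $C_1D\varepsilon\le\delta^3$,
\[
\Adv_D^2\le C_1\varepsilon/\delta^3 .
\]
\end{theorem}

When $A\to1$ and $D^*\to\infty$, this reaches the KS value $n\Lambda=1$, and it covers degrees up to a constant multiple of $D^*$.

\subsection{Gaussian weights}\label{sec:gauss}

We now return to the model of \citet{cl}, in which the weights are $\mathcal N(B_{kl},\Sigma_{kl})$. Put $\widetilde\Sigma_{kl}=\Sigma_{kl}-1$, and shift and scale the weights so that $B$ and $\widetilde\Sigma$ have mean zero under $\pi\otimes\pi$. We consider weak signals, meaning that
\begin{equation}\label{eq:weak}
v_{kl}=B_{kl}^2+\widetilde\Sigma_{kl}^2\le L^{-5}\qquad\text{for all }k,l .
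\end{equation}
We let $P_{kl}$ be the distribution of the weight after clipping it to $[-L,L]$. With probability tending to one, clipping changes no entry of $W$. For a $K\times K$ matrix $M$, let $T_M$ have entries $\sqrt{\pi_k\pi_l}\,M_{kl}$, and define
\[
\Lambda_0=\bigl\|T_B\otimes T_B+\tfrac12\,T_{\widetilde\Sigma}\otimes T_{\widetilde\Sigma}\bigr\|_{\rm op},\qquad
\Theta_0=\max_k\sum_l\pi_lv_{kl},\qquad \Delta_0=\max_{k,l}v_{kl}.
\]

\begin{proposition}\label{prop:gauss}
Under \eqref{eq:weak}, the clipped Gaussian model satisfies \eqref{eq:A} with $A=1+o(1)$. For large $n$,
\[
\Delta\asymp\Delta_0,\qquad\Theta\asymp\Theta_0,\qquad\sqrt\Lambda=(1+o(1))\sqrt{\Lambda_0}+O(\Theta_0).
\]
\end{proposition}

Let $\SNR_D^0=\max\{n\Lambda_0,\sqrt{nD}\,\Theta_0,D\Delta_0,\Psi\}$. By the proposition, each of $\SNR_D$ and $\SNR_D^0$ is at most $C(x+x^2)$, where $x$ is the other. Hence $\Adv_D\to0$ if $D\le n$ and $\SNR_D^0=o(1/L)$, and the algorithm succeeds if $\SNR_D^0\ge L^{25}$ and $m\ge DL^{13}$. For a balanced model satisfying \eqref{eq:weak}, Theorem \ref{thm:balanced} gives $\Adv_D\to0$ as soon as
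\begin{equation}\label{eq:gaussKS}
\limsup_{n\to\infty}\ \frac n{K^2}\bigl\|B\otimes B+\tfrac12\widetilde\Sigma\otimes\widetilde\Sigma\bigr\|_{\rm op}<1
\quad\text{and}\quad D\,(\Delta_0+n\Theta_0^2)\to0 .
\end{equation}
The first condition shows how the means and the variances combine. Their contributions add when the two matrices share a leading eigenvector, and otherwise the total can be smaller than the sum.

\section{Evaluation on specific networks}\label{sec:examples}

The examples below show that each term of \eqref{eq:snr} can exceed the other three by a power of $n$, within the range of $D$ covered by Theorem \ref{thm:upper}. The first two are balanced Gaussian models with unit variances and $\mu^2\le L^{-5}$.

\emph{Homogeneous networks.} Let $B_{kl}=\mu(\ind\{k=l\}-1/K)$. Then $\Lambda_0=\mu^2/K^2$, $\Theta_0\asymp\mu^2/K$ and $\Delta_0\asymp\mu^2$. The row term is of the order of the geometric mean of the other two, so
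\[
\SNR_D^0\asymp\mu^2\max\{n/K^2,\ D\}.
\]
The KS term dominates for small budgets and the entry term for large ones.

\emph{Networks with signal in all blocks.} Let $K\equiv1\pmod4$ be prime, and let $B_{kl}$ be $\mu$ times the Legendre symbol of $k-l$ modulo $K$. The nonzero eigenvalues of $B$ are $\pm\mu\sqrt K$. Hence $\Lambda_0=\mu^2/K$ and $\Theta_0\asymp\Delta_0=\mu^2$, so
\[
\SNR_D^0\asymp\mu^2\max\{n/K,\ \sqrt{nD}\}.
\]
The row term dominates once $D\gg n/K^2$. The critical budget \eqref{eq:Dstar} is of order $1/(n\mu^4)$ when $n\mu^2\ge1$, compared with $1/\mu^2$ for a homogeneous network below the KS threshold.

\emph{Three communities, far below the KS threshold.} Take labels $k\in\{0,1,-1\}$, with $\pi_0=\rho=n^{-1/2}$ and $\pi_1=\pi_{-1}$. Let the weights take the values $\pm1$, with means
\[
M_{kl}=\alpha(k+l)+\mu\bigl(l\,\ind\{k=0\}+k\,\ind\{l=0\}\bigr),\qquad\alpha=n^{-0.6},\quad\mu=n^{-0.35}.
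\]
Here $\xi_{kl}(w)=M_{kl}w$. We have $\sqrt\Lambda\le2\alpha+2\mu\sqrt\rho$ and $\Theta,\Delta=O(\mu^2)$, so the first three terms of $\SNR_1$ are $O(n^{-0.2})$. However, the path with two edges and one pin, labeled $0$, gives
\[
\Psi\ge n(\alpha+\mu)(\alpha+\mu\rho)(1-\rho)\ge(1-o(1))\,n^{0.05}.
\]
The weighted degree of a node says almost nothing about its own label. Yet the vector of all degrees is correlated strongly enough with the rows of community $0$ to identify that community.

\section{Discussion}\label{sec:discussion}

Under bounded likelihood ratios, a heterogeneous network offers four ways to begin finding its communities: an eigenvector, a strong row, a strong block, or a local statistic. Theorem \ref{thm:lower} shows that low-degree statistics have no other way, whatever the block structure. Theorem \ref{thm:upper} shows that one algorithm exploits all four, when the parameters are known and the communities are larger than the budget.

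The lower bound is unconditional for statistics of low coordinate degree, but reading it as a bound on all algorithms relies on the low-degree heuristic. The logarithmic factors have not been optimized, and the results do not separate polynomial from quasi-polynomial time. In particular, we do not give an algorithm that attains the constant in \eqref{eq:gaussKS}. The goal achieved in Theorem \ref{thm:upper} is one nontrivial union of communities. Recovering all of them can be harder, since two communities may be nearly identical, and a general criterion for that goal remains open. It would also be of interest to remove the knowledge of the parameters and assumption \eqref{eq:A}.

\section{Proofs}\label{sec:proofs}

Squaring \eqref{eq:G} with two independent copies of the free labels, and integrating over the weights, gives
\begin{equation}\label{eq:double}
\|G_H\|^2=\E\prod_{xy\in H}\kappa(\zeta_x,\zeta_y).
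\end{equation}
Here the $\zeta_x$ are independent draws from $\pi\otimes\pi$ at the free vertices, and $\zeta_x=(k,k)$ at a pin labeled $k$. If a pin is given the value $(k,k')$ instead, the right side becomes the inner product of the two versions of $G_H$ in which that pin is labeled $k$ and $k'$.

We also record that
\begin{equation}\label{eq:norms}
\max_{\zeta,\zeta'}|\kappa(\zeta,\zeta')|\le\Delta,\qquad\max_\zeta\|\kappa(\zeta,\cdot)\|_{L^2(\pi\otimes\pi)}\le\Theta .
\end{equation}
Both follow from the Cauchy--Schwarz inequality. For the second, the squared norm of the row $(k,k')$ is the inner product of $\sum_l\pi_l\,\xi_{kl}\otimes\xi_{kl}$ and $\sum_l\pi_l\,\xi_{k'l}\otimes\xi_{k'l}$, and each of these has norm at most $\Theta$.

\subsection{The upper bound}

We show that the pattern with the most signal per edge has a concentrated block sum, because every term in its variance is controlled by another pattern. In this subsection the assumptions of Theorem \ref{thm:upper} hold and $n$ is large. In particular, $s\le N/4$. Define
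\[
\mathrm{val}(H)=N^{u(H)}s^{p(H)-1}\|G_H\|^2,\qquad\Gamma=\max_H\mathrm{val}(H)^{1/e(H)},
\]
where the maximum is over connected patterns with between $1$ and $L$ edges.

Let $\cyc(J)$ be the dimension of the cycle space of a graph $J$. For a pattern $J$, the number of pins minus the number of components equals $e(J)-u(J)-\cyc(J)$. Multiplying over components, we see that every pattern with at most $L$ edges satisfies
\begin{equation}\label{eq:extremal}
\|G_J\|^2\le\Gamma^{e(J)}N^{-u(J)}s^{-(e(J)-u(J)-\cyc(J))}.
\end{equation}
For a rooted pattern $H$, let $H(l)$ be $H$ with its root relabeled $l$, and put
\[
\varphi(l)=\langle G_H,G_{H(l)}\rangle/\|G_H\|^2 .
\]

\begin{lemma}\label{lem:pattern}
We have $\Gamma\ge AL^8/4$. There is a connected rooted pattern $H$ with at most $L$ edges such that $\mathrm{val}(H)\ge\Gamma^{e(H)}/4$ and $\sum_l\pi_l\varphi(l)\le1/2$.
\end{lemma}

\begin{proof}
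Consider first the quantity $(n^{u}D^{p-1}\|G_H\|^2)^{1/e}$. With suitable labels, it equals $D\Delta$ for an edge joining two pins, and $\sqrt{nD}\,\Theta$ for a two-edge path joining two pins. Its maximum over patterns with one pin is $\Psi$.

Now take a path of $L$ edges joining two pins. By the remark after \eqref{eq:double}, the entries of the $L$-fold iterate of $\kappa$ are inner products of the functions $G_H$ for different labels of the pins. The iterate has operator norm $\Lambda^L$, so one of its entries is at least this large in absolute value. Hence $\|G_H\|^2\ge\Lambda^L$ for some labels, and the quantity above is at least $n^{1-1/L}\Lambda\ge n\Lambda/3$. Since $u\le e$ and $s\ge D$, we conclude that $\Gamma\ge(N/3n)\,\SNR_D\ge AL^8/4$.

For the second claim, suppose first that $N\|\bar\xi_k\|^2\ge\Gamma/4$ for some $k$, where $\bar\xi_k=\sum_l\pi_l\xi_{kl}$. Take the edge joining a root labeled $k$ to a free vertex. Since $\sum_l\pi_l\bar\xi_l=0$, the mean of $\varphi$ is zero, and we are done.

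Otherwise, let $H$ attain $\Gamma$, root it at any pin, and put $\bar G=\sum_l\pi_lG_{H(l)}$. It is enough to show that $\|\bar G\|^2\le\|G_H\|^2/4$. If $p(H)\ge2$, then $\bar G$ is the function \eqref{eq:G} of the pattern obtained by freeing the root, so maximality gives $\|\bar G\|^2\le(s/N)\|G_H\|^2$. If $p(H)=1$, then $\bar G=\sum_l\pi_l\,\bar\xi_l\otimes G_{J_l}$. Here $J_l$ is obtained by deleting the root and replacing its neighbor by one pin labeled $l$ for each remaining edge at that neighbor. By \eqref{eq:extremal},
\[
\|G_{J_l}\|^2\le\Gamma^{e(H)-1}N^{1-u(H)}=(N/\Gamma)\|G_H\|^2 .
\]
Since $\|\bar\xi_l\|^2\le\Gamma/(4N)$, the triangle inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:variance}
Let $H$ be as in Lemma \ref{lem:pattern}, and form \eqref{eq:sum} with groups of size $N$ and seeds of size $s$. Condition on $c_i$, and on every seed node having the label of its pin. Then $Y_i/\|G_H\|^2$ has mean $\varphi(c_i)$ and variance at most $32L^{-7}$.
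\end{lemma}

\begin{proof}
Since $G_H$ has $Q$-mean zero in each argument, integrating an argument against $P_{kl}$ is the same as integrating it against $\xi_{kl}\,dQ$. Doing this for all edges and averaging over the free labels gives the mean.

Consider two terms of \eqref{eq:sum}. Let $U$ be the set of non-root vertices at which they use the same node, and let $F$ be the set of edges of $H$ within $U\cup\{o\}$. Given the shared labels $c_U$ and the shared weights $W_F$, the two terms are independent. Each has conditional mean
\[
\int G_H(W_F,w)\,G_J(w)\,dQ^{\otimes e(J)}(w).
\]
The pattern $J$ is obtained from $H(c_i)$ by deleting $F$, replacing each free vertex in $U$ by one pin per remaining edge, labeled according to $c_U$, and discarding isolated vertices. The covariance of the two terms is zero if $U=\emptyset$. Otherwise, by \eqref{eq:A} and the Cauchy--Schwarz inequality, it is at most $A^{|F|}\|G_H\|^2\max_{c_U}\|G_J\|^2$.

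Let $u'$ be the number of free vertices in $U$. The fraction of pairs of terms that give the set $U$ is at most $N^{-u'}s^{-(|U|-u')}$. We have $e(J)=e(H)-|F|$ and $u(J)=u(H)-u'$. Moreover, $H$ attains the bound \eqref{eq:extremal} up to a factor of $4$. So the contribution of $U$ to the variance of $Y_i/\|G_H\|^2$ is at most
\[
4\,(A/\Gamma)^{|F|}\,s^{|F|-|U|-\cyc(H)+\cyc(J)} .
\]
Suppose that the graph $(U\cup\{o\},F)$ has $z+1$ components. Its cycle space has dimension $|F|-|U|+z\ge0$. The cycles of $J$ are cycles of $H$ that avoid $F$, and therefore $\cyc(H)-\cyc(J)\ge|F|-|U|+z$. The contribution is thus at most
\[
4(A/\Gamma)^{|F|}s^{-z}\le4(4L^{-8})^{|F|+z}\le4(4L^{-8})^{|U|}.
\]
There are at most $L$ non-root vertices, so the sum over $U\neq\emptyset$ is at most $4((1+4L^{-8})^L-1)\le32L^{-7}$.
\end{proof}

The next lemma justifies the selection step. Given the labels, let $d(S)$ be the smallest size of the symmetric difference between $S\subset V_0$ and a union of communities restricted to $V_0$.

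\begin{lemma}\label{lem:select}
Fix the labels and two sets $S,S'\subset V_0$. Let $\tau$ be a uniformly random permutation of $V_0$ that preserves the labels. Then
\[
\mathbb P\bigl(|S\triangle\tau S'|\le d(S)/4\bigr)\le\exp(-d(S)/6).
\]
\end{lemma}

\begin{proof}
Let community $k$ have $n_k$ nodes in $V_0$, of which $a_k$ are in $S$ and $b_k$ are in $S'$. Put $Z=|S\triangle\tau S'|$. Summing over the communities with $n_k>0$,
\[
\E Z=\sum_k\Bigl[a_k\Bigl(1-\frac{b_k}{n_k}\Bigr)+(n_k-a_k)\frac{b_k}{n_k}\Bigr]\ge\sum_k\min\{a_k,n_k-a_k\}=d(S).
\]
We can write $Z=\sum_k(|a_k-b_k|+2X_k)$, where $X_k$ counts the nodes of community $k$ that lie in the smaller of the two sets there but not in the other. The $X_k$ are independent and hypergeometric. A convex function of a hypergeometric variable has expectation at most that for the corresponding binomial variable \citep[Theorem 4]{hoeffding}. Hence $\E\exp(-X_k)\le\exp(-0.6\,\E X_k)$, and $\E\exp(-Z/2)\le\exp(-0.3\,d(S))$. Markov's inequality gives the result.
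\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Since $K\le n$, there are at most $\exp(CL^2)$ rooted patterns, and each block sum takes at most $\exp(CL^2)$ operations. There are at most $n^{RLs}$ choices of seeds. So the sizes of the lists and the running time are at most $\exp(CDL^{11})$.

By Chernoff's bound, with probability at least $1-1/n$ every community $k$ has at least $m/(2L)\ge RLs$ nodes in each pool, at least $n\pi_k/2$ nodes in $V_0$, and at most $3n\pi_k/L$ nodes outside $V_0$.

\emph{A set is returned.} Take the pattern of Lemma \ref{lem:pattern}. In each pool, choose correctly labeled seeds by a rule that depends only on the labels in that pool. Given these labels and $c_i$, the $R$ block sums of node $i$ are independent. By Lemma \ref{lem:variance} and Chebyshev's inequality, each of them, divided by $\|G_H\|^2$, is within $L^{-3}$ of $\varphi(c_i)$ with probability at least $0.9$. By Hoeffding's inequality, their median fails to be so with probability at most $n^{-3}$. With probability at least $1-C/n$, the normalized medians are therefore within $L^{-3}$ of $\varphi(c_i)$ for all $i\in V_0$, in both runs.

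The function $\varphi$ equals $1$ at the label of the root, and is at most $1/2$ at some other label. One of the disjoint sets $\{i\in V_0:\varphi(c_i)\ge0.8\}$ and $\{i\in V_0:\varphi(c_i)\le0.7\}$ has at most $n/2$ nodes. Suppose it is the first. The other case is the same, with lower level sets and the interval $[0.5,0.7]$.

For $y\in[0.8,1]$, the count $\nu(y)=|\{i\in V_0:\varphi(c_i)\ge y\}|$ lies between $m/2$ and $n/2$. The interval $[0.8,1]$ contains $\lfloor L^3/10\rfloor$ consecutive subintervals of length $2L^{-3}$. The midpoint $y$ of one of them must satisfy
\[
\nu(y-L^{-3})/\nu(y+L^{-3})\le n^{1/\lfloor L^3/10\rfloor}\le1+1/L .
\]
In both runs, the nodes whose normalized median is at least $y$ form a set lying between the level sets of $\varphi(c_i)$ at $y+L^{-3}$ and $y-L^{-3}$. These two sets meet the requirements of the last step of the algorithm.

\emph{Any returned set is correct.} Given the labels, $\mathcal L_1$ and $\mathcal L_2$ are independent, since they use disjoint sets of weights. The conditional distribution of $\mathcal L_2$ is invariant under permutations of $V_0$ that preserve the labels. We may therefore replace $\mathcal L_2$ by $\tau\mathcal L_2$ and apply Lemma \ref{lem:select} with a union bound. With probability at least $1-1/n$, all $S\in\mathcal L_1$ and $S'\in\mathcal L_2$ satisfy
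\[
d(S)\le\max\{4|S\triangle S'|,\ CDL^{11}\}.
\]
A returned set has $|S|\ge DL^{13}/2$, so $d(S)\le4|S|/L$. Let $S^*$ be a union of communities attaining $d(S)$. Then $|S^*\setminus V_0|\le6|S^*\cap V_0|/L\le C|S|/L$, and the theorem follows.
\end{proof}

\subsection{The lower bounds}

We first express the effect of conditioning on two labels as an orthogonal sum over graphs. We then bound each term and count the graphs.

Let $F$ be a set of node pairs, viewed as a graph, and let $T$ consist of its nodes together with $1$ and $2$. A \emph{lift} of $F$ is a pattern with one edge for each edge of $F$, and one free vertex for each node of $T\setminus\{1,2\}$. Each end of an edge at a node $j$ is attached either to the free vertex $j$ or to a pin of its own. We require that $F$ contain a spanning forest of $T$, rooted at $1$ and $2$, in which the edge from each node $j\notin\{1,2\}$ to its parent is attached to the free vertex $j$. If all pins are merged into one vertex, this forest becomes a spanning tree of the lift.

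\begin{lemma}\label{lem:expansion}
Fix labels $k,l$. There are functions $g_F(c,w)$ such that, for each $c$, $g_F(c,\cdot)$ is a sum of at most $4^{|F|}$ terms $\pm G_H$ with $H$ a lift of $F$, and every $f$ of coordinate degree at most $D$ satisfies
\[
\bigl(\E[f\mid c_1=k,c_2=l]-\E f\bigr)^2\le\Var f\sum_{1\le|F|\le D}A^{|F|}\max_c\|g_F(c,\cdot)\|^2 .
\]
\end{lemma}

\begin{proof}
Fix an old labeling $a$, with $a_1=k$ and $a_2=l$, and a new labeling $c$. We expand $\bigotimes_{i<j}P_{a_ia_j}$ by changing labels from old to new, one node at a time. Each term of the expansion has a current labeling $z$, a queue of nodes and a set $F$ of marked pairs. It is a signed measure of the form
\[
\bigotimes_{ij\in F}(\chi_{ij}\,Q)\ \otimes\bigotimes_{ij\notin F}P_{z_iz_j}.
\]
Initially $z=a$, $F=\emptyset$ and the queue is $(1,2)$.

To expand a term, remove the first node $i$ from its queue. For every unmarked pair $ij$, write
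\begin{equation}\label{eq:move}
P_{a_iz_j}=P_{c_iz_j}+(\xi_{a_iz_j}-\xi_{c_iz_j})\,Q,
\end{equation}
and multiply out. In each resulting term, set $z_i=c_i$ and mark the pairs at which the second summand was chosen. Append to the queue, in increasing order, those of their endpoints that have never been in it. Each node changes its label at most once, so the process ends.

In a final term with marked set $F$, the labeling $z$ equals $c$ on $T$ and $a$ off $T$. The functions $\chi_{ij}$ depend only on $a_T$ and $c_T$. Such a term is determined by saying, for each pair in $F$, whether it was marked when the first or the second of its endpoints changed label. Hence at most $2^{|F|}$ final terms have marked set $F$.

Now let $a_3,\dots,a_n$ and $c_1,\dots,c_n$ be independent draws from $\pi$. For each fixed final term, $z$ has distribution $\pi^{\otimes n}$ and is independent of $a_T$. Averaging over $a_T$ first, we find that the distribution of $W$, given that nodes $1$ and $2$ have labels $k$ and $l$, equals
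\begin{equation}\label{eq:identity}
\sum_F\E_c\Bigl[\bigl(g_F(c,\cdot)\,Q^{\otimes F}\bigr)\otimes\bigotimes_{ij\notin F}P_{c_ic_j}\Bigr].
\end{equation}
Here $g_F$ is the sum of $\E_{a_T}\prod_{ij\in F}\chi_{ij}$ over the final terms with marked set $F$, and $g_\emptyset=1$.

Expanding the differences $\chi_{ij}$ writes $g_F$ as a sum of at most $4^{|F|}$ terms $\pm G_H$. The free vertices of $H$ correspond to the labels $a_j$ with $j\ge3$, and all other labels appear as pins. A node $j$ enters the queue through a pair whose two summands both use $a_j$. These pairs form the required forest, so $H$ is a lift of $F$.

In the original model, put
\[
Z_F=g_F(c,W_F)\prod_{ij\in F}\bigl(1+\xi_{c_ic_j}(W_{ij})\bigr)^{-1}.
\]
Then \eqref{eq:identity} says that $\E[f\mid c_1=k,c_2=l]=\sum_F\E[fZ_F]$. For each $ij\in F$, the variable $Z_F$ has mean zero given $c$ and all weights other than $W_{ij}$. It follows that the $Z_F$ are orthogonal. It also follows that $\E[fZ_F]=0$ for $|F|>D$, since every summand of $f$ ignores some pair in $F$. Finally, $\E Z_F^2\le A^{|F|}\max_c\|g_F(c,\cdot)\|^2$ by \eqref{eq:A}. Applying the Cauchy--Schwarz inequality to $f-\E f$ completes the proof.
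\end{proof}

The next inequality is the reason that three norms are enough. It involves no dependence on the number of labels.

\begin{lemma}\label{lem:bridgeless}
Let $J$ be a connected multigraph without bridges, with a root $o$, $u$ other vertices and $e$ edges, and with loops only at $o$. Let each edge $b$ carry a symmetric kernel $\kappa_b$ on a finite probability space, with
\[
\max|\kappa_b|\le\frac{\gamma_b}D,\qquad\max_\zeta\|\kappa_b(\zeta,\cdot)\|_2\le\frac{\gamma_b}{\sqrt{nD}},\qquad\|\kappa_b\|_{\rm op}\le\frac{\gamma_b}n .
\]
Let $\zeta_x$, $x\neq o$, be independent points of the space, and let each end of an edge at $o$ be evaluated at a fixed point of its own. Then, for any functions with $|\psi_x|\le1$,
\[
\Bigl|\E\prod_{x\ne o}\psi_x(\zeta_x)\prod_{b=xy}\kappa_b(\zeta_x,\zeta_y)\Bigr|\le n^{-u}D^{-(e-u)}\prod_b\gamma_b .
\]
\end{lemma}

\begin{proof}
Given an ordering of the edges, say that the first edge at a vertex $x\ne o$ \emph{opens} $x$, and that the last one \emph{closes} it. These are different edges, because $x$ has degree at least two. We regard $o$ as opened before all edges and closed after them. We claim that there is an ordering in which no edge opens two vertices and no edge closes two vertices.

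A connected bridgeless multigraph can be built from $o$ by adding ears. An ear is a path whose ends $x,y$ are already present, possibly with $x=y$, and whose interior vertices, if any, are new. Suppose the ordering has been constructed up to some ear. Each of $x,y$ is opened strictly before it is closed. After exchanging them if necessary, we may therefore assume that $x$ is opened strictly before $y$ is closed. Insert the edges of the ear, in order from $x$ to $y$, immediately after $x$ is opened. A new edge does not open its endpoint on the side of $x$, and it does not close its endpoint on the side of $y$. Old edges acquire no new roles. This proves the claim.

Go through the edges in this order, starting from the constant function $1$. At each edge, multiply by its kernel, multiply by $\psi_y$ if the edge opens $y$, and integrate out $\zeta_x$ if it closes $x$. At every stage we have a function of the vertices that have been opened and not yet closed, and at the end we have the expectation to be bounded. One step multiplies the $L^2$ norm of this function by at most
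\begin{itemize}
\item $\max|\kappa_b|$, if the edge neither opens nor closes a vertex;
\item $\max_\zeta\|\kappa_b(\zeta,\cdot)\|_2$, if it only opens a vertex (integrate the square over the new variable), or only closes one (use the Cauchy--Schwarz inequality);
\item $\|\kappa_b\|_{\rm op}$, if it closes one endpoint and opens the other, since the step then applies the integral operator in one variable.
\end{itemize}
An edge with $j\in\{0,1,2\}$ roles thus costs at most $(\gamma_b/D)(D/n)^{j/2}$. There are $2u$ roles in total, which gives the bound.
\end{proof}

It remains to deal with bridges. Merge all pins of a pattern $H$ into a single root. A \emph{branch} is a bridge of the resulting graph together with everything on its far side from the root. Two branches are either nested or have no edge in common. Call a branch \emph{small} if it has at most $L$ edges, and \emph{large} otherwise. The \emph{trunk} is what remains after all small branches are deleted. Let $h(H)$ be the number of edges of the trunk minus the number of its non-root vertices.

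\begin{lemma}\label{lem:moment}
For $1\le D\le n$, every pattern $H$ satisfies
\[
\|G_H\|^2\le(3\,\SNR_D)^{e(H)}\,n^{-u(H)}D^{-h(H)} .
\]
\end{lemma}

\begin{proof}
We use \eqref{eq:double}. Consider a maximal small branch, with $e'$ edges and $u'$ vertices on its far side. Integrating out these vertices leaves a function of the value $(k,k')$ at the point of attachment. It is the inner product of the functions \eqref{eq:G} of two patterns with one pin, so its absolute value is at most $\Psi^{e'}n^{-u'}$. Once these bounds are factored out, the small branches only contribute vertex weights bounded by $1$.

The minimal large branches have no edges in common, so their number $r$ is at most $e(H)/L$. For each of them, add an edge with constant kernel $1$ from the far endpoint of its bridge to the root. This does not change the expectation. Every bridge of the trunk defines a large branch, which contains a minimal one, so the enlarged trunk has no bridges.

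By \eqref{eq:norms}, the original edges satisfy the conditions of Lemma \ref{lem:bridgeless} with $\gamma_b=\SNR_D$. Since $D\le n$, the added edges satisfy them with $\gamma_b=n$. That lemma gives
\[
\|G_H\|^2\le\SNR_D^{e(H)}\,n^r\,n^{-u(H)}D^{-h(H)-r},
\]
and $n^r\le n^{e(H)/L}\le3^{e(H)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For each $F$ with $g_F\neq0$, fix a lift $H$ with the largest $\|G_H\|$, together with its forest. Write $e=|F|$, $u=u(H)$ and $h=h(H)$. By Lemma \ref{lem:moment}, the contribution of $F$ to the sum in Lemma \ref{lem:expansion} is at most
\begin{equation}\label{eq:term}
(48A\cdot\SNR_D)^e\,n^{-u}D^{-h}.
\end{equation}

We count the sets $F$ with given $e\le D$, $u$ and $h$. Put $v=u+2\le3e\le3D$. The nodes and the forest can be chosen in at most $n^uv^u/u!$ ways. The forest is a spanning tree of the lift with its pins merged. Hence exactly $h$ of the other edges lie in the trunk, and these can be chosen in at most $v^{2h}/h!$ ways.

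Each of the remaining $j=e-u-h$ edges joins two vertices on the far side of one maximal small branch. Such a far side has at most $L$ vertices and is spanned by a subtree of the forest. These subtrees are specified by a subset of the forest edges, in at most $2^u$ ways. There are then at most $uL$ eligible pairs, and at most $(uL)^j/j!$ choices for the $j$ edges. Using $x^i/i!\le\exp(x)$ three times, the number of sets $F$ is at most
\[
\frac{n^uv^u}{u!}\cdot\frac{v^{2h}}{h!}\cdot2^u\,\frac{(uL)^j}{j!}\le n^u\,2^u\exp(2v+u)\,v^hL^j\le(CL)^e\,n^uD^h .
\]
Multiply this by \eqref{eq:term} and sum over $u,h\le e$. We obtain
\[
\Adv_D^2\le\sum_{e\ge1}(CAL\cdot\SNR_D)^e,
\]
and the theorem follows with $C_0=2C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:balanced}]
In a balanced model, the function \eqref{eq:G} vanishes for every pattern with one pin, of any size. Hence $G_H=0$ for every lift that has a bridge once its pins are merged.

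Let $g_F\ne0$, with $e=|F|\geq1$ edges and $u$ nodes other than $1$ and $2$, and put $h=e-u$. Then $1\le h\le D$, and each of the $u$ nodes has degree at least two in $F$. Call such a node \emph{plain} if its degree is exactly two. Since
\[
\deg(1)+\deg(2)+\sum_{j\in T\setminus\{1,2\}}(\deg(j)-2)=2h,
\]
at most $2h$ of the $u$ nodes are not plain, and at most $6h$ edges have an endpoint that is not plain.

In a nonzero term of $g_F$, both edges at a plain node $j$ use the old label $a_j$. By \eqref{eq:move}, an edge that uses the old labels at both ends must have been marked when the first of its endpoints changed label, and it must contribute the first summand of $\chi_{ij}$. There is thus no choice at edges between plain nodes, and $g_F$ has at most $4^{6h}$ nonzero terms.

Apply the proof of Lemma \ref{lem:bridgeless} to one of these terms, and let $e_j$ be the number of edges with $j$ roles. Then $e_1+2e_2=2u$, so $e_0+e_1/2=h$ and $e_2\ge e-2h$. Therefore
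\[
A^e\|G_H\|^2\le n^{-u}(A\Delta)^{e_0}(A\sqrt n\,\Theta)^{e_1}(An\Lambda)^{e_2}\le n^{-u}(4\varepsilon)^h(1-\delta)^e .
\]
So $F$ contributes at most $n^{-u}(C\varepsilon)^h(1-\delta)^e$ to the sum in Lemma \ref{lem:expansion}.

Suppress the plain nodes of $F$. This leaves a multigraph on $1$, $2$ and $r\le2h$ other nodes, with $r+h\le3h$ edges. The number of such multigraphs is at most
\[
\frac{n^r}{r!}\binom{(r+2)^2+r+h}{r+h}\le\frac{n^r}{r!}(Ch)^{r+h}\le n^r(C'h)^h .
\]
An edge of the multigraph can be subdivided by $j$ plain nodes in at most $n^j$ ways, and each such choice carries the factor $n^{-j}(1-\delta)^j$. Summing over $j$ gives at most $1/\delta$ per edge. Altogether,
\[
\Adv_D^2\le\sum_{h=1}^D\bigl(Ch\varepsilon/\delta^3\bigr)^h .
\]
If $CD\varepsilon/\delta^3\le1/2$, the right side is at most $(C\varepsilon/\delta^3)\sum_{h\ge1}h\,2^{1-h}=4C\varepsilon/\delta^3$.
\end{proof}

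\subsection{Gaussian weights}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
Let $Q_0$ be the clipped standard normal distribution. On $(-L,L)$, the logarithm of $dP_{kl}/dQ_0$ is $O(L|B_{kl}|+L^2|\widetilde\Sigma_{kl}|)=o(1)$. The same holds at the two atoms, since the logarithm of the normal tail has derivative $O(L)$ near $L$. Hence $A=1+o(1)$, and $dQ_0/dQ=1+o(1)$ uniformly.

Near $(0,1)$, the likelihood ratio of a normal distribution against $\mathcal N(0,1)$ is a twice continuously differentiable function of its mean and variance, with values in $L^2$. Clipping replaces the likelihood ratio by a conditional expectation, which is a contraction. Since $B$ and $\widetilde\Sigma$ have mean zero, subtracting the average over $k,l$ from the Taylor expansion gives
\[
\xi_{kl}=\frac{dQ_0}{dQ}\,\bigl(B_{kl}\,g_1+\widetilde\Sigma_{kl}\,g_2+r_{kl}\bigr),\qquad\|r_{kl}\|_{L^2(Q_0)}\le C(v_{kl}+\Theta_0).
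\]
Here $g_1$ and $g_2$ are the conditional expectations of $w$ and $(w^2-1)/2$ given the clipped weight. They are orthogonal in $L^2(Q_0)$ by parity, and their squared norms tend to $1$ and $1/2$.

Each of $\sqrt\Delta$, $\sqrt\Theta$ and $\sqrt\Lambda$ is a seminorm of the array $(\xi_{kl})$. This is clear for $\sqrt\Delta$. The quantity $\sqrt\Theta$ is the largest Schatten $4$-norm of the maps $y\mapsto\sum_l\pi_ly_l\xi_{kl}$ from $L^2(\pi)$ to $L^2(Q)$. The operator with kernel $\kappa$ is unitarily equivalent to the self-adjoint map $X\mapsto\int T_{\xi(w)}XT_{\xi(w)}\,dQ(w)$ on $K\times K$ matrices. This map preserves positive semidefiniteness, so its spectral radius is an eigenvalue with a positive semidefinite eigenvector \citep{ehk}. Thus
\[
\Lambda=\max_{X\succeq0,\ \|X\|_{\rm F}=1}\int\bigl\|X^{1/2}T_{\xi(w)}X^{1/2}\bigr\|_{\rm F}^2\,dQ(w).
\]
These formulas also show that dropping the factor $dQ_0/dQ$, and integrating against $Q_0$, changes each seminorm by a factor $1+o(1)$. It remains to evaluate the seminorms on the linear part and on the remainder.

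For the linear part $B_{kl}g_1+\widetilde\Sigma_{kl}g_2$, the first seminorm is of order $\sqrt{\Delta_0}$. The second is of order $\sqrt{\Theta_0}$, because the maps have rank at most two and so their Schatten $4$-norms and Hilbert--Schmidt norms are comparable. The third is $(1+o(1))\sqrt{\Lambda_0}$.

For the remainder, the first seminorm is $O(\Delta_0)=o(\sqrt{\Delta_0})$. The second is at most the Hilbert--Schmidt norm, which is $O(\sqrt{\Delta_0\Theta_0})=o(\sqrt{\Theta_0})$. By the Schur test, the third is at most $\max_k\sum_l\pi_l\|r_{kl}\|_{L^2(Q_0)}=O(\Theta_0)$. The triangle inequality completes the proof.
\end{proof}

\end{document}
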